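\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capm}{\operatorname{cap}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Dimension Threshold for Acceleration\\ in Gaussian Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park, Jang and Chen showed that Gaussian variational inference (GVI) for targets with condition number $\kappa$ needs $\kappa^{1-o(1)}$ pointwise queries in dimension $\Theta((\log\kappa)^2)$. We determine the exponent of $\kappa$ in every dimension $d=\kappa^{o(1)}$. At fixed small accuracy, and from a start with bounded objective gap, the minimax query complexity is $\kappa^{\theta(d/\log\kappa)+o(1)}$ for an explicit function $\theta$ that increases from $0$ to $1$. A nearly linear cost is therefore unavoidable exactly when $d/\log\kappa\to\infty$. The cost crosses the accelerated rate $\sqrt\kappa$ at $d\approx4.745\log\kappa$, and below this dimension acceleration needs no assumption beyond the curvature bounds. For $\log\kappa\le d\le(\log\kappa)^{O(1)}$, our upper and lower bounds agree up to a power of $\log\kappa$. The lower bound allows derivatives of all orders. The upper bound uses only function values, and it rests on a Poincar\'e-type inequality for the Gaussian measure outside a convex set.
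\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian variational inference (GVI) replaces a density proportional to $e^{-V}$ on $\R^d$ by the Gaussian closest to it in reverse KL divergence. If $V$ is strongly convex and smooth with condition number $\kappa$, this is a convex program \citep{challis,domke20}, and one may hope for the accelerated $\sqrt\kappa$ rate of convex optimization. The obstacle is that the objective is an integral, while an algorithm sees $V$ at only finitely many points.

Park, Jang and Chen \citep{park} showed that this obstacle is real. The $\sqrt\kappa$ rate holds if Gaussian expectations are exact. With pointwise access, their main theorem gives a dimension $d\sim4(\log\kappa)^2$ in which constant accuracy requires
\begin{equation}\label{eq:pjc}
N\ge\kappa\exp\bigl[-C(\log\kappa)^{3/4}\bigr]
\end{equation}
queries, even from a start with bounded objective gap. This leaves open how many dimensions are needed to rule out acceleration, and what can be done in fewer.

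We answer both questions. For $\delta>0$, let $w>0$ solve $e^w-1-w=2/\delta$, and set
\begin{equation}\label{eq:theta}
\theta(\delta):=\frac{w-\log(1+w)}{e^w-1-w}.
\end{equation}
Taking $\delta=d/\log\kappa$, with natural logarithms throughout, define
\begin{equation}\label{eq:Lambda}
\Lambda(d,\kappa):=\kappa^{\theta(d/\log\kappa)}=\left(\frac{e^w}{1+w}\right)^{d/2}.
\end{equation}
The paper makes three contributions.

\begin{itemize}[leftmargin=2em,itemsep=1pt,topsep=3pt]
\item \textbf{A lower bound in every dimension.} For all $d\ge\log\kappa$, constant accuracy requires $\Omega(\Lambda/\log\kappa)$ queries. For $2\le d<\log\kappa$, the same bound holds at accuracy of order $d/\log\kappa$ (Theorem~\ref{thm:lower}).

\item \textbf{A matching algorithm.} Under the curvature bounds alone, $\Lambda\cdot\operatorname{poly}(d,\log\kappa,1/\varepsilon)$ evaluations of $V$ give accuracy $\varepsilon$ (Theorem~\ref{thm:upper}).

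\item \textbf{The threshold for acceleration.} The complexity crosses $\sqrt\kappa$ at $d\approx4.745\log\kappa$, and it is $\kappa^{1-o(1)}$ as soon as $d/\log\kappa\to\infty$. In the dimension of \eqref{eq:pjc} it equals $\kappa\exp[-(1+o(1))\sqrt{\log\kappa}]$ (Corollary~\ref{cor:phase}).
\end{itemize}

\subsection{Related work}\label{sec:related}

The closest work is \citep{park}. Our lower bound reuses three of its ideas: a ball with a hidden cap removed, a mollified squared-distance penalty, and the comparison with a run on the uncut ball. In \citep{park}, the ball carries negligible penalty. In dimension $o((\log\kappa)^2)$, a slight contraction of the Gaussian would then avoid all caps at negligible cost. We tune the ball so that contraction has a first-order cost. The positive results of \citep{park} for pointwise access assume small Hessian variation, which we do not need.

The query guarantees we know of under curvature bounds alone are at least linear in $\kappa$. These include the analyses of Bures--Wasserstein and proximal stochastic gradient methods in \citep{lambert,diao,domke23,kim}. Lai and Chen \citep{lai} prove that natural-gradient iterations converge locally in a number of steps polylogarithmic in the condition number when $d$ is fixed. That result uses exact expectations, and their bounds with sampled expectations are polynomial in an affine-invariant condition number. Our outer iteration works in the same whitened coordinates, but we need a global bound and must pay for each expectation.

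Sampling behaves differently from GVI. Its query complexity is $\Theta(\log\kappa)$ in every fixed dimension $d\ge2$ \citep{chewi}, and general log-concave samplers have cost polynomial in $d$ and $\log\kappa$ \citep{lv}. By our results, GVI needs $e^{\Omega(d)}$ queries when $d\asymp\log\kappa$.

Our integration routine is built from standard parts. It uses the preconditioned Crank--Nicolson proposal \citep{cotter} and mixes the target with a known reference law, as in defensive importance sampling and bridge sampling \citep{hesterberg,meng}. What is new is the bound on its spectral gap. The idea of comparing a convex set with a half-space on concentric spheres, by spherical isoperimetry, is due to Landau and Shepp \citep{landau}. We turn that comparison into a functional inequality. Gaussian Poincar\'e inequalities outside particular obstacles are studied in \citep{boissard}.

\subsection{Problem setup}\label{sec:setup}

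Throughout, $d\ge2$, $L:=\log\kappa$, $\gamma:=\mathcal N(0,I_d)$ and $\xi\sim\gamma$. We write $B_r$ for the closed ball of radius $r$ about the origin and $\sigma$ for the uniform law on the unit sphere $S^{d-1}$. The letters $c,C$ denote positive absolute constants that may vary between occurrences, and $\asymp$ means equality up to such constants. As in \citep{park}, the class of potentials is
\[
\mathcal V_d(\kappa):=\{V\in C^\infty(\R^d):I_d\preceq\nabla^2V\preceq\kappa I_d\}.
\]
For a nondegenerate Gaussian $q=\mathcal N(m,\Sigma)$, let
\[
F_V(q):=\E_q[V]-\tfrac12\log\det\Sigma,\qquad F_V^\star:=\inf_qF_V(q),\qquad \gap_V(q):=F_V(q)-F_V^\star.
\]
Then $\gap_V(q)$ is the excess reverse KL divergence of $q$. We drop the subscript when $V$ is fixed.

Pairs $(u,U)$ of a vector and a symmetric matrix carry the norm $(\|u\|^2+\|U\|_F^2)^{1/2}$. Since $\E\|u+U\xi\|^2=\|(u,U)\|^2$, the objective is $1$-strongly convex in $(m,\Sigma^{1/2})$. Its minimizer $q_\star=\mathcal N(m_\star,\Sigma_\star)$ satisfies the standard stationarity conditions \citep{lambert,park}
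\begin{equation}\label{eq:opt}
\E_{q_\star}[\nabla V]=0,\qquad \E_{q_\star}[\nabla^2V]=\Sigma_\star^{-1},\qquad\text{and hence}\qquad\Sigma_\star\preceq I_d.
\end{equation}

\paragraph{Access model and cost.}
An algorithm is given $d,\kappa,\varepsilon$ and a Gaussian $q_0$ with $\gap_V(q_0)\le1$. It chooses query points adaptively and may use randomness. A query returns $V$ and all its derivatives at the chosen point. Let $N^\star(d,\kappa,\varepsilon)$ be the least $N$ such that some algorithm makes at most $N$ queries and returns $q$ with $\E[\gap_V(q)]\le\varepsilon$, for every $V\in\mathcal V_d(\kappa)$ and every such $q_0$. Our algorithm reads only the value of $V$, so the results also hold when a query returns derivatives up to any fixed order $r\ge0$.

\section{The query complexity of GVI}\label{sec:main}

Our main theorem combines the bounds of Sections~\ref{sec:lower} and~\ref{sec:upper}. Set $\varepsilon_0:=10^{-5}$.

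\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\kappa_0>0$ such that, for all $d\ge2$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$,
\[
\frac{c}{\log\kappa}\exp\left[-\frac{C\varepsilon\log\kappa}{d}\right]\Lambda(d,\kappa)
\;\le\;N^\star(d,\kappa,\varepsilon)\;\le\;
\left(\frac{d\log\kappa}{\varepsilon}\right)^{C}\Lambda(d,\kappa).
\]
\end{theorem}

The exponential factor is at least $e^{-C}$ whenever $d\ge\varepsilon\log\kappa$. At fixed accuracy we obtain the following picture, proved in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:phase}
The function $\theta$ increases continuously and strictly from $0$ to $1$. Fix $\varepsilon\in(0,\varepsilon_0]$, and let $\kappa\to\infty$ with $2\le d=\kappa^{o(1)}$. Then
\[
N^\star(d,\kappa,\varepsilon)=\kappa^{\theta(d/\log\kappa)+o(1)}.
\]
Moreover:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $N^\star=\kappa^{1-o(1)}$ if and only if $d/\log\kappa\to\infty$, and $N^\star=\kappa^{o(1)}$ if and only if $d/\log\kappa\to0$.
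\item Let $\delta_\star\approx4.745$ solve $\theta(\delta_\star)=1/2$, and suppose $d/\log\kappa\to\delta$. Then $N^\star\le\kappa^{1/2-\Omega(1)}$ if $\delta<\delta_\star$, and $N^\star\ge\kappa^{1/2+\Omega(1)}$ if $\delta>\delta_\star$.
\item If $d/\log\kappa\to\infty$ and $d\le(\log\kappa)^{3-\Omega(1)}$, then
$N^\star=\kappa\exp\bigl[-(2+o(1))(\log\kappa)^{3/2}/\sqrt d\,\bigr]$.
\end{enumerate}
\end{corollary}

\begin{table}[hbtp]
\centering
\begin{tabular}{lccccc}
\toprule
$d/\log\kappa$ & $0.1$ & $1$ & $\delta_\star$ & $10$ & $100$\\
\midrule
Exponent $\theta$ & $0.09$ & $0.29$ & $0.50$ & $0.60$ & $0.83$\\
\bottomrule
\end{tabular}
\caption{Rounded values of the minimax exponent of $\kappa$.}
\end{table}

\paragraph{Interpretation.}
With curvature $\kappa$, a region of Gaussian measure about $1/\kappa$ can change the objective by a constant. A half-space has roughly this measure at distance $\sqrt{2L}$ from the origin. The exterior of a ball has it at radius
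\begin{equation}\label{eq:a}
a(d,\kappa):=\sqrt{de^w},
\end{equation}
with $w$ as in \eqref{eq:Lambda}. The half-space cuts off a fraction of roughly $(1-2L/a^2)^{d/2}=1/\Lambda$ of the sphere of radius $a$. The lower bound shows that an algorithm must find such a cap. The upper bound shows that no convex potential hides anything substantially harder to find.

\section{A query lower bound in every dimension}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\kappa_0>0$ with the following property. For $d\ge2$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, there is a family $\mathcal H\subseteq\mathcal V_d(\kappa)$ with
\[
\sup_{V\in\mathcal H}\gap_V\bigl(\mathcal N(0,\tfrac14I_d)\bigr)\le1
\]
such that every randomized $N$-query algorithm whose output satisfies $\sup_{V\in\mathcal H}\E[\gap_V(q)]\le\varepsilon$ has
\[
N\ge\frac cL\,e^{-C\varepsilon L/d}\,\Lambda(d,\kappa).
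\]
If $d\ge L^2$, the same bound also holds for a family with $\sup_{V\in\mathcal H}\gap_V(\mathcal N(0,I_d))\le C$.
\end{theorem}

The last sentence covers the dimension and the initialization used in \citep{park}. There it improves the power $3/4$ in \eqref{eq:pjc} to $1/2$, which is optimal by Theorem~\ref{thm:upper}. We outline the proof here and give it in full in Appendix~\ref{app:lower}.

\paragraph{Construction of the targets.}
For a closed convex set $K$, let $e_K:=\frac12\dist(\cdot,K)^2$. Up to mollification and a change of scale, the targets are
\[
\frac{1-\zeta}{2}\|x\|^2+\frac\kappa8\,e_K(x),\qquad K=B\quad\text{or}\quad K=B\cap\{x:v^\top x\le R\},\quad v\in S^{d-1}.
\]
Here $B$ is a centered ball of radius at most $a(d,\kappa)$, and $R$ is slightly less than $\sqrt{2L}$. For $\zeta>0$, the quadratic term alone would favor a covariance larger than $I_d$, so the optimal Gaussian presses against the ball.

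\paragraph{Accuracy on the uncut ball prevents contraction.}
The uncut ball belongs to the family. A Gaussian $\mathcal N(m,\Sigma)$ that is accurate for it has $\tr\Sigma\ge s_0^2d$, for a scale $s_0$ close to $1$. A fourth-moment bound then shows that at least a $1/120$ fraction of directions satisfy $v^\top\Sigma v\ge s_0^2$ and $v^\top m\ge0$. We choose $R$ so that this Gaussian is inaccurate when the cap is removed in any such direction.

\paragraph{Finding the cap.}
An accurate algorithm must therefore distinguish a randomly cut ball from the uncut one with constant probability. A query distinguishes them only if its projection onto $B$ lies in or very near the cap. For a fixed query, this has probability at most $CLe^{C\varepsilon L/d}/\Lambda$, and a union bound finishes the proof.

\section{Attaining the lower bound with function values}\label{sec:upper}

The algorithm has two layers. The inner layer evaluates the objective at cost $\Lambda$, up to polynomial factors. The outer layer needs a number of evaluations that is polynomial in $d$, $\log\kappa$ and $1/\varepsilon$. In this section $\kappa\ge e$ and
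\[
\rho:=\sqrt d+\sqrt{2L}+1.
\]
The proofs are in Appendix~\ref{app:upper}.

\subsection{Gaussian integrals of convex functions}

Let $W$ be convex, with
\begin{equation}\label{eq:W}
0\le W(x)\le\kappa\|x\|^2,\qquad Z:=\E[W(\xi)]\le1.
\end{equation}
Let $\nu$ be the rotation-invariant law on $\R^d$ whose radius has density $(1+r)^{-2}$. The function $\varpi:=d\nu/d\gamma$ is explicit. Define
\[
\pi:=\frac{\nu+W\gamma}{1+Z},\qquad \phi:=\frac{\varpi}{\varpi+W},\qquad
Q(x,\cdot):=\mathcal N\bigl(\sqrt{1-\rho^{-2}}\,x,\ \rho^{-2}I_d\bigr).
\]
The kernel $Q$ is reversible for $\gamma$. Since $0\le\phi\le1$ and $\E_\pi[\phi]=1/(1+Z)$, samples from $\pi$ give an estimate of $Z$. Algorithm~\ref{alg:int} produces them by a Metropolis chain.

\begin{algorithm}[hbtp]
\caption{Metropolis integration of a convex function}\label{alg:int}
\begin{algorithmic}[1]
\Require evaluation access to $W$, run length $T$, number of runs $n$
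\For{$i=1,\ldots,n$}
\State draw $x\sim\nu$
\For{$T$ steps, choosing one of three updates at each step}
\State with probability $\frac12$: keep $x$
\State with probability $\frac14$: draw $y\sim\nu$; set $x\gets y$ with probability $\min\{1,\phi(x)/\phi(y)\}$
\State with probability $\frac14$: draw $y\sim Q(x,\cdot)$; set $x\gets y$ with probability $\min\bigl\{1,\frac{(\varpi+W)(y)}{(\varpi+W)(x)}\bigr\}$
\EndFor
\State $\phi_i\gets\phi(x)$
\EndFor
\State \Return $\widehat Z=(\frac1n\sum_i\phi_i)^{-1}-1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:int}
For every convex $W$ satisfying \eqref{eq:W}, the chain in Algorithm~\ref{alg:int} has spectral gap at least $1/(\rho^C\Lambda(d,\kappa))$. For $\eta,p\in(0,1)$, the choices
\[
T=\bigl\lceil\rho^C\Lambda(d,\kappa)\log(2/\eta)\bigr\rceil,\qquad n=\bigl\lceil C\eta^{-2}\log(2/p)\bigr\rceil
\]
give $|\widehat Z-Z|\le\eta$ with probability at least $1-p$, using at most $n(T+1)$ evaluations of $W$.
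\end{theorem}

The measure $W\gamma$ need not be log-concave, and it can have many separated modes. However, it is a mixture of restrictions of $\gamma$ to the sets $\{W>t\}$, each of which is the complement of a convex set. Within such a set the chain can drift outward until $\nu$ is comparable to the target, and there it can restart. The next inequality bounds the cost of this drift by its cost for a half-space.

\begin{proposition}\label{prop:escape}
There are absolute constants $c_0\in(0,1]$ and $C$ with the following property. Let $1\le\ell\le L$ and $a:=a(d,e^\ell)$. Let $\Omega$ be the complement of a closed convex set, with $\gamma(\Omega)\le c_0\rho^{-2}e^{-\ell}$. Then every $f\in C^1(\R^d)$ satisfies
\[
\int_{\Omega\cap B_a}f^2\,d\gamma\le\rho^C\Lambda(d,e^\ell)\left[\int_{\Omega\cap(B_\rho\setminus B_a)}f^2\,d\gamma+\int_{\Omega\cap B_\rho}\|\nabla f\|^2\,d\gamma\right].
\]
\end{proposition}

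A conductance bound followed by Cheeger's inequality would give $\Lambda^2$. To get the first power, we follow a rearrangement-invariant $L^2$-type norm of $f$ from one sphere to the next.

\subsection{Direct search in whitened coordinates}

Suppose $\gap(q_0)\le\Delta$ for a known $\Delta\ge1$. For $q=\mathcal N(m,\Sigma)$ and $A=\Sigma^{1/2}$, the function
\begin{equation}\label{eq:Wq}
W_q(x):=\tfrac12\bigl[V(m+Ax)+V(m-Ax)\bigr]-V(m)
\end{equation}
is convex and nonnegative, and $F(q)=V(m)+\E[W_q(\xi)]-\frac12\log\det\Sigma$. Put
\[
Z_0:=\Delta+1+\tfrac d2\bigl(1+L+\log(10\Delta)\bigr),\qquad
\widehat F(q):=V(m)+5Z_0\widehat Z-\tfrac12\log\det\Sigma,
\]
where $\widehat Z$ is the output of Algorithm~\ref{alg:int} on $W_q/(5Z_0)$. We parametrize Gaussians near $q$ by
\[
q[u,U]:=\mathcal N\bigl(m+Au,\ A(I_d+U)^2A\bigr),\qquad U=U^\top,\quad I_d+U\succ0.
\]
Fix an orthonormal basis $b_1,\ldots,b_k$ of the space of pairs $(u,U)$, where $k=d(d+3)/2$. Algorithm~\ref{alg:search} is the classical compass search \citep{kolda} in these moving coordinates.

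\begin{algorithm}[hbtp]
\caption{Whitened direct search for GVI}\label{alg:search}
\begin{algorithmic}[1]
\Require $q_0$, step $h$, tolerance $\eta$, number of rounds $T_{\rm out}$
\State $q\gets q_0$
\For{$T_{\rm out}$ rounds}
\State compute fresh estimates $\widehat F$ at $q$ and at its $2k$ neighbors $q[\pm hb_j]$
\State let $q'$ be the neighbor with the smallest estimate
\State \textbf{if} $\widehat F(q')\le\widehat F(q)-3\eta$ \textbf{then} $q\gets q'$ \textbf{else return} $q$
\EndFor
\State \Return $q$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $V\in\mathcal V_d(\kappa)$ with $\kappa\ge e$, let $\gap(q_0)\le\Delta$ with $\Delta\ge1$, and let $0<\varepsilon\le1$. With the parameters in Appendix~\ref{app:search}, Algorithm~\ref{alg:search} returns $q$ with $\E[\gap(q)]\le\varepsilon$. It evaluates $V$ at most
\[
\left(\frac{d\Delta\log\kappa}{\varepsilon}\right)^C\Lambda(d,\kappa)
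\]
times and uses no derivatives.
\end{theorem}

\section{Conclusion}

Under curvature bounds alone, the exponent of $\kappa$ in the query complexity of GVI is a function of $d/\log\kappa$. Acceleration is possible below $\delta_\star\log\kappa$ dimensions and impossible above. Some finer questions remain. We have not optimized the polynomial factor in $d$ and $1/\varepsilon$, and we do not claim that the algorithm is practical. For fixed $\varepsilon$ and $d=o(\log\kappa/\log\log\kappa)$, the complexity is $\kappa^{o(1)}$, but the two sides of Theorem~\ref{thm:main} differ by more than a power of $\log\kappa$. Finally, for $d<(\log\kappa)^2$ our hard family starts from $\mathcal N(0,\frac14I_d)$, and we do not treat the more special promise that the gap is bounded at $\mathcal N(0,I_d)$ itself.

\appendix

\section{Basic estimates and proofs for Section~\ref{sec:main}}\label{app:main}

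Let $g(r)\propto r^{d-1}e^{-r^2/2}$ be the density of $\|\xi\|$, and put
\[
J(r):=\tfrac12(r^2-d)-d\log(r/\sqrt d)\ge0.
\]

\begin{lemma}\label{lem:radial}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item We have $\frac{\sqrt d}{2r}e^{-J(r)}\le g(r)\le\frac{\sqrt d}{\sqrt\pi\,r}e^{-J(r)}$ and $(\log g)'(r)\ge-r$. The density $g$ is unimodal with mode $\sqrt{d-1}$, and $\frac12\le\max g\le1$.
\item For $r\ge\sqrt d$,
\[
\PP(\|\xi\|\ge r)\le e^{-J(r)},\qquad \tfrac12(r-\sqrt d)^2\le J(r)\le(r-\sqrt d)^2,\qquad J'(r)^2\ge2J(r).
\]
\item The radius $a=a(d,\kappa)$ satisfies
\[
J(a)=L,\qquad a\le\sqrt d+\sqrt{2L},\qquad a^2-2L=d(1+w),\qquad J\bigl(\sqrt{a^2-2L}\bigr)=\log\Lambda(d,\kappa).
\]
Both $a(d,\kappa)$ and $\Lambda(d,\kappa)$ increase with $\kappa$.
\item For $r\ge\rho=\sqrt d+\sqrt{2L}+1$, we have $\kappa g(r)\le e^{-(r-\rho)^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stirling's formula gives $g(r)=\sqrt{d/\pi}\,r^{-1}e^{-J(r)-\mu}$ with $0<\mu<1/(6d)$. Also $(\log g)'=(d-1)/r-r$. These give (a), where the bounds on $\max g$ come from $r=\sqrt d$ and $r=\sqrt{d-1}$.

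The first claim in (b) is the Chernoff bound for $\chi^2_d$. The others follow from $J(\sqrt d)=J'(\sqrt d)=0$ and $1\le J''\le2$ on $[\sqrt d,\infty)$.

Part (c) follows by substituting $a^2=de^w$ and $2L=d(e^w-1-w)$, and using (b) for the inequality. For (d), use $g(r)\le e^{-J(r)}$ and $J(r)\ge\frac12(r-\sqrt d)^2\ge L+\frac12(r-\rho)^2$.
\end{proof}

Let $\capm(\vartheta)$ be the $\sigma$-measure of a spherical cap of angular radius $\vartheta$. For $E\subseteq S^{d-1}$, let $E^t$ be the set of points within angle $t$ of some point of $E$. We use L\'evy's isoperimetric inequality in the following form \citep{flm}: if $E$ is open, $\sigma(E)\ge\capm(\varphi)>0$ and $\varphi+t\le\pi$, then $\sigma(E^t)\ge\capm(\varphi+t)$.

\begin{lemma}\label{lem:cap}
For $0<\vartheta\le\vartheta'<\pi/2$ and every open $E\subseteq S^{d-1}$,
\begin{equation}\label{eq:cap}
\frac{c\sin^{d-1}\vartheta}{\sqrt d}\le\capm(\vartheta)\le\frac{C\sin^{d-1}\vartheta}{\sqrt d\cos\vartheta},
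\end{equation}
and
\begin{equation}\label{eq:expand}
\min\left\{1,\frac{\sigma(E)}{\capm(\vartheta)}\right\}\le\min\left\{1,\frac{\sigma(E^{\vartheta'-\vartheta})}{\capm(\vartheta')}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\capm(\vartheta)=k_d\int_0^\vartheta\sin^{d-2}t\,dt$ with $k_d\asymp\sqrt d$. Inserting $\cos t\le1\le\cos t/\cos\vartheta$ in the integral gives \eqref{eq:cap}.

The integrand is log-concave on $(0,\pi)$, so its primitive $\capm$ is log-concave too. Hence $\capm(\varphi+t)/\capm(\varphi)$ is nonincreasing in $\varphi$. For nonempty $E$, choose $\varphi\in(0,\vartheta]$ with $\capm(\varphi)=\min\{\sigma(E),\capm(\vartheta)\}$. L\'evy's inequality gives
\[
\sigma(E^{\vartheta'-\vartheta})\ge\capm(\varphi+\vartheta'-\vartheta)\ge\capm(\varphi)\frac{\capm(\vartheta')}{\capm(\vartheta)},
\]
which proves \eqref{eq:expand}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:phase}]
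Theorem~\ref{thm:main} follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:upper} with $\Delta=1$.

The numerator and denominator in \eqref{eq:theta} vanish at $w=0$. The ratio of their derivatives is $w/((1+w)(e^w-1))$, which decreases strictly from $1$ to $0$. So $\theta$ decreases strictly from $1$ to $0$ as a function of $w$, and $w$ decreases from $\infty$ to $0$ as $\delta$ increases. Taylor expansion gives
\begin{equation}\label{eq:theta-exp}
\theta=1-w+O(w^2)=1-2\delta^{-1/2}+O(\delta^{-1})\qquad(\delta\to\infty).
\end{equation}
The equation $\theta=1/2$ reads $e^w=1+3w-2\log(1+w)$. Its positive root is $w\approx0.79666$, which gives $\delta_\star\approx4.745$.

For $d=\kappa^{o(1)}$, the upper bound in Theorem~\ref{thm:main} is $\kappa^{\theta+o(1)}$. If $d\ge\sqrt L$, the lower bound is $\kappa^{\theta-o(1)}$. If $d<\sqrt L$, then $\theta=o(1)$, and it suffices that $N^\star\ge1$. This holds because $N^\star$ is an integer with a positive lower bound. We have proved the formula for the exponent, and with it (i) and (ii). In the range of (iii), Theorem~\ref{thm:main} gives $\log N^\star=L\,\theta(d/L)+O(\log L)$. Since $\log L=o(L^{3/2}/\sqrt d)$ there, \eqref{eq:theta-exp} finishes the proof.
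\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

In this appendix $\kappa$ exceeds a sufficiently large absolute constant. Put $a=a(d,\kappa)$ and
\[
\lambda:=\kappa/8,\qquad\tau:=1/\kappa,\qquad\eta:=\max\{1000\varepsilon,\,1/L\}\le1/100.
\]
For a closed convex set $K$, the function $e_K$ is convex, and its gradient $x-\Pi_Kx$ is $1$-Lipschitz. Here $\Pi_K$ is the Euclidean projection.

\subsection{Choice of parameters}

For $r\ge0$, define the continuous decreasing functions
\[
P(r):=\lambda\E[e_{B_r}(\xi)],\qquad
\zeta(r):=\frac{\lambda}{2d}\E\langle\xi,\nabla e_{B_r}(\xi)\rangle=\frac\lambda{2d}\E\bigl[\|\xi\|(\|\xi\|-r)_+\bigr].
\]
Let $b$ be the least $r$ with $P(r)\le\eta$ and $\zeta(r)\le1/2$. Write $B:=B_b$ and $\zeta:=\zeta(b)$.

\begin{lemma}\label{lem:b}
We have $b\le a$ and $\zeta d\ge\min\{d/2,\ \eta L/8\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:radial} and convexity of $J$,
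\[
\E(\|\xi\|-a)_+^2\le2e^{-L}\int_0^\infty te^{-J'(a)t}\,dt=\frac{2}{\kappa J'(a)^2}\le\frac1{\kappa L}.
\]
Thus $P(a)\le\eta$. The divergence of $\nabla e_{B_a}$ is at most $d$ and vanishes inside $B_a$. Gaussian integration by parts therefore gives $\zeta(a)\le\frac\lambda2\PP(\|\xi\|\ge a)\le1/16$. Hence $b\le a$.

Let $r_0:=\sqrt d+\sqrt L/2$. For $r\in[r_0+1,r_0+2]$, we have $J(r)\le(\sqrt L/2+2)^2\le L/2$ and $r/\sqrt d\le\sqrt L$. So $g\ge1/(2\sqrt{\kappa L})$ on this interval, and $P(r_0)\ge\lambda/(4\sqrt{\kappa L})>\eta$. It follows that $b>r_0$, so $b^2-d\ge L/4$.

By minimality of $b$, either $\zeta=1/2$ or $P(b)=\eta$. In the second case, integration by parts gives
\[
\zeta d=\frac\lambda2\E\bigl[(\|\xi\|^2-d)e_B(\xi)\bigr]\ge\frac{b^2-d}{2}P(b)\ge\frac{\eta L}8.\qedhere
\]
\end{proof}

For $q=\mathcal N(m,\Sigma)$ and $s>0$, let
\[
G(q):=\frac{1-\zeta}{2}\bigl(\|m\|^2+\tr\Sigma-d\bigr)-\frac12\log\det\Sigma,\qquad h(s):=G\bigl(\mathcal N(0,s^2I_d)\bigr).
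\]
The function $h$ is convex, decreases strictly from $+\infty$ to $0$ on $(0,1]$, and has $h'(1)=-\zeta d$. Define $s_0\in(0,1)$ by $h(s_0)=2\eta$, and set $q_0:=\mathcal N(0,s_0^2I_d)$. Convexity gives $2\eta\ge\zeta d(1-s_0)$. By Lemma~\ref{lem:b},
\begin{equation}\label{eq:s0}
1-s_0\le\max\{4\eta/d,\ 16/L\},\qquad\text{and in particular}\qquad s_0^2\ge1/2.
\end{equation}

Let $\psi(t):=\E(\xi_1-t)_+^2=(2\pi)^{-1/2}\int_0^\infty x^2e^{-(t+x)^2/2}dx$. From the integral,
\begin{equation}\label{eq:psi}
\psi(t)\asymp t^{-3}e^{-t^2/2}\quad(t\ge1),\qquad\psi(t+u)\le e^{-tu}\psi(t)\quad(t,u\ge0).
\end{equation}
Define $R_0$ by $\frac\lambda2s_0^2\psi(R_0)=40\eta$. Since $1/L\le\eta\le1$, \eqref{eq:psi} gives $R_0^2=(2+o(1))L$ uniformly in $d$ and $\varepsilon$, and then
\begin{equation}\label{eq:R0}
\kappa e^{-R_0^2/2}\asymp\eta L^{3/2},\qquad L\le R_0^2\le2L.
\end{equation}
Set $R:=s_0R_0$, $H_v:=\{x:v^\top x\le R\}$ and $K_v:=B\cap H_v$. By construction,
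\begin{equation}\label{eq:calib}
\lambda\E_{q_0}[e_{H_v}]=40\eta.
\end{equation}

Fix a smooth even probability density $k_\tau$ supported in $B_\tau$. For $K\in\{B\}\cup\{K_v:v\in S^{d-1}\}$, define
\[
V_K(x):=\frac{1-\zeta}2\|x\|^2+\lambda(e_K*k_\tau)(x),\qquad\Phi_K(q):=G(q)+\lambda\E_q[e_K].
\]
Then $V_K$ is smooth and $(1-\zeta)I_d\preceq\nabla^2V_K\preceq(1+\lambda)I_d$. Jensen's inequality and the Lipschitz gradient give $0\le e_K*k_\tau-e_K\le\tau^2/2$. Since $\lambda\tau^2\le\eta$,
\begin{equation}\label{eq:moll}
\bigl|\gap_{V_K}(q)-(\Phi_K(q)-\inf\Phi_K)\bigr|\le\eta/2\qquad\text{for every Gaussian }q.
\end{equation}

\subsection{Objective values}

\begin{lemma}\label{lem:values}
For every Gaussian $q$ and every $v\in S^{d-1}$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Phi_B(q)\ge0$ and $\Phi_{K_v}(q)\ge\frac\lambda2\E_q[e_{H_v}]$;
\item $\Phi_B(q_0)\le\Phi_{K_v}(q_0)\le84\eta$;
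\item $\inf\Phi_B\le\eta$ and $\inf\Phi_{K_v}\le14\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{eq:sandwich}
\max\{e_B,e_{H_v}\}\le e_{K_v}\le2e_B+2e_{H_v}.
\end{equation}
The left inequality holds by inclusion. For the right one we argue as in \citep{park}. Since $0\in H_v$, the point $y=\Pi_{H_v}x$ has $\|y\|\le\|x\|$, and $\Pi_By\in K_v$. Hence $\dist(x,K_v)\le\dist(x,H_v)+\dist(x,B)$.

(i) The function $G(q)+\frac\lambda2\E_q[e_B]$ is convex in $(m,\Sigma^{1/2})$. At $(0,I_d)$, its gradient in $m$ vanishes by symmetry. Its gradient in $\Sigma^{1/2}$ is
\[
(1-\zeta)I_d-I_d+\tfrac\lambda2\E[\nabla e_B(\xi)\xi^\top]=0,
\]
by rotation invariance and the definition of $\zeta$. So this function is minimized at $\gamma$, where it equals $P(b)/2\ge0$. Both claims follow, the second because $e_{K_v}\ge\frac12(e_B+e_{H_v})$.

(ii) Since $e_B$ is radially nondecreasing, $\lambda\E_{q_0}[e_B]\le P(b)\le\eta$. By \eqref{eq:calib} and \eqref{eq:sandwich}, $\Phi_{K_v}(q_0)\le2\eta+2\eta+80\eta$.

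(iii) First, $\Phi_B(\gamma)=P(b)\le\eta$. Next, put $t:=(\log40)/L\le4\eta$, and let $q_v$ be the law of $s_0(I_d-tvv^\top)\xi$. This vector has norm at most $s_0\|\xi\|$. Therefore $\lambda\E_{q_v}[e_B]\le\eta$ and $G(q_v)\le G(q_0)-\log(1-t)\le10\eta$. By \eqref{eq:psi} and \eqref{eq:R0},
\[
\lambda\E_{q_v}[e_{H_v}]=\frac\lambda2s_0^2(1-t)^2\psi\Bigl(\frac{R_0}{1-t}\Bigr)\le40\eta\,e^{-tR_0^2}\le\eta.
\]
Now \eqref{eq:sandwich} gives $\Phi_{K_v}(q_v)\le14\eta$.
\end{proof}

\begin{lemma}\label{lem:bad}
If $\gap_{V_B}(q)\le\eta/2$, then $\sigma\{v:\gap_{V_{K_v}}(q)\ge5\eta\}\ge1/120$.
\end{lemma}

\begin{proof}
Write $q=\mathcal N(m,\Sigma)$ and $s^2:=\tr\Sigma/d$. The AM--GM inequality, \eqref{eq:moll} and Lemma~\ref{lem:values}(iii) give
\[
h(s)\le G(q)\le\Phi_B(q)\le2\eta.
\]
Hence $s\ge s_0$.

Let $Y:=\xi^\top(\Sigma-s^2I_d)\xi$, and let $\mu_i$ be the eigenvalues of $\Sigma-s^2I_d$. Then $\E Y=0$, $\E Y^2=2\sum_i\mu_i^2$, and
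\[
\E Y^4=3(\E Y^2)^2+48\sum_i\mu_i^4\le15(\E Y^2)^2.
\]
H\"older's inequality yields $(\E|Y|)^2\ge\E Y^2/15$. On the other hand, $(\E|Y|)^2=4(\E Y_+)^2\le4\,\E Y^2\,\PP(Y\ge0)$. So $\PP(Y\ge0)\ge1/60$, which is also true if $Y\equiv0$. That is, $v^\top\Sigma v\ge s^2$ on a set of $\sigma$-measure at least $1/60$. This set is symmetric under $v\mapsto-v$, so at least half of it also has $v^\top m\ge0$.

For such $v$, \eqref{eq:calib} gives
\[
\lambda\E_q[e_{H_v}]=\frac\lambda2\E\bigl(v^\top m+\sqrt{v^\top\Sigma v}\,\xi_1-R\bigr)_+^2\ge\frac\lambda2\E(s_0\xi_1-R)_+^2=40\eta.
\]
By Lemma~\ref{lem:values} and \eqref{eq:moll}, $\gap_{V_{K_v}}(q)\ge20\eta-14\eta-\eta/2\ge5\eta$.
\end{proof}

\subsection{Queries}

\begin{lemma}\label{lem:hit}
For each $x\in\R^d$, the potentials $V_{K_v}$ and $V_B$ agree in a neighborhood of $x$, except for $v$ in a set of $\sigma$-measure at most
\[
p:=CL\,e^{9\eta L/d}/\Lambda(d,\kappa).
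\]
\end{lemma}

\begin{proof}
Suppose $v^\top\Pi_Bx<R-\tau$. Since $\Pi_B$ is $1$-Lipschitz, $\Pi_Bz\in K_v$ for all $z$ in a ball about $x$ of radius larger than $\tau$. On that ball $e_{K_v}=e_B$, so the potentials agree near $x$. Because $\|\Pi_Bx\|\le a$, the remaining directions have measure at most $\capm(\vartheta)$, where $\cos\vartheta=(R-\tau)/a$.

Let $D:=2L-(R-\tau)^2\ge0$. By \eqref{eq:s0} and \eqref{eq:R0},
\[
R_0^2-(R-\tau)^2\le4L(1-s_0)+1\le65+16\eta L/d,\qquad\text{so}\qquad e^{D/2}\le C\eta L^{3/2}e^{8\eta L/d}.
\]
Lemma~\ref{lem:radial}(c) gives $\sin^2\vartheta=e^{-w}(1+w+D/d)$. This lies between $e^{-w}$ and $(1+w)e^{-w}e^{D/d}$, so $\sin^{d-1}\vartheta\le e^{w/2}e^{D/2}/\Lambda$. Also $\sqrt d\cos\vartheta=(R-\tau)e^{-w/2}\ge c\sqrt L\,e^{-w/2}$. Now \eqref{eq:cap} yields
\[
\capm(\vartheta)\le C\eta e^wL\,e^{8\eta L/d}/\Lambda.
\]
Finally, $e^w=a^2/d\le2+4L/d$, so $\eta e^w\le4e^{\eta L/d}$.
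\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an $N$-query algorithm with expected gap at most $\varepsilon$ on $V_B$ and on every $V_{K_v}$. Draw $v\sim\sigma$ independently of its random seed. With the same seed, let $q^B$ and $q^v$ be its outputs on $V_B$ and $V_{K_v}$. The queries made on $V_B$ do not depend on $v$. If the two potentials agree near all of them, then the two runs coincide, by induction on the queries. Lemma~\ref{lem:hit} therefore gives $\PP(q^B\ne q^v)\le Np$.

Since $\eta\ge1000\varepsilon$, Markov's inequality gives
\[
\PP\bigl(\gap_{V_B}(q^B)\le\eta/2\bigr)\ge\frac{499}{500},\qquad\PP\bigl(\gap_{V_{K_v}}(q^v)\ge5\eta\bigr)\le\frac1{5000}.
\]
Applying Lemma~\ref{lem:bad} conditionally on the seed, we obtain
\[
Np\ge\PP\bigl(\gap_{V_{K_v}}(q^B)\ge5\eta\bigr)-\frac1{5000}\ge\frac{499}{500}\cdot\frac1{120}-\frac1{5000}\ge\frac1{125}.
\]
As $\eta L/d\le1000\varepsilon L/d+1$, this is the claimed bound on $N$.

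By Lemma~\ref{lem:values} and \eqref{eq:moll}, every target has $\gap_{V_K}(q_0)\le85\eta\le1$. Let $\mathcal H$ consist of the potentials $x\mapsto V_K(2s_0x)$. This change of scale preserves gaps and query counts, and it maps $q_0$ to $\mathcal N(0,\frac14I_d)$. The new Hessians have eigenvalues between $4s_0^2(1-\zeta)\ge1$ and $4(1+\lambda)\le\kappa$. So $\mathcal H\subseteq\mathcal V_d(\kappa)$.

Now let $d\ge L^2$. Keep the ball $B$, but repeat the rest of the construction with $0$ in place of $\zeta$. The choice of $\zeta$ was needed only for \eqref{eq:s0} and Lemma~\ref{lem:values}(i). The latter now holds because $G=\mathrm{KL}(\cdot\,\|\,\gamma)\ge0$. The former holds because $h(s)\ge d(1-s)^2$ on $(0,1]$, which gives $1-s_0\le1/L$. The potentials $V_K$ lie in $\mathcal V_d(\kappa)$ without rescaling. Since $R_0^2(1-s_0^2)\le4$, \eqref{eq:psi} and \eqref{eq:sandwich} give
\[
\Phi_B(\gamma)\le\Phi_{K_v}(\gamma)\le2\eta+\lambda\psi(s_0R_0)\le C\eta.
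\]
So the gap at $\mathcal N(0,I_d)$ is bounded by an absolute constant.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

In the first two subsections, $X\lesssim Y$ means $X\le\rho^CY$ for an absolute constant $C$. Since $\rho\ge2$, this absorbs absolute constant factors.

\subsection{The inequality outside a convex set}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
Write $K:=\R^d\setminus\Omega$, $\Lambda:=\Lambda(d,e^\ell)$ and $R:=\sqrt{2\ell}$. We index spheres by the length $y$ of a tangent segment to $B_R$:
\[
r(y):=\sqrt{R^2+y^2},\qquad\vartheta(y):=\arccos\frac R{r(y)},\qquad\chi(y):=\capm(\vartheta(y)).
\]
Thus $\chi(y)$ is the fraction of the sphere of radius $r(y)$ cut off by a half-space at distance $R$. Let
\[
\Omega_y:=\{u\in S^{d-1}:r(y)u\in\Omega\},\qquad\omega(y):=\sigma(\Omega_y),
\]
and
\[
y_0:=\sqrt{d-1},\qquad y_1:=\sqrt{a^2-R^2},\qquad y_2:=y_1+1/\rho.
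\]
By Lemma~\ref{lem:radial}(c), $1\le y_0\le y_1$, $r(y_1)=a$ and $r(y_2)\le\rho$. All indices below lie in $[1,y_2]$.

\emph{Step 1: the sections of $\Omega$ expand.}
If $x\in\Omega$, then $\Omega$ contains a closed half-space with $x$ on its boundary. So $\gamma(\Omega)\ge\PP(\xi_1\ge\|x\|)$. Since $\PP(\xi_1\ge r(1))\ge ce^{-\ell}/\rho$, a small enough $c_0$ forces $B_{r(1)}\subseteq K$.

Let $y<y'$, and abbreviate $r=r(y)$, $r'=r(y')$ and $t=\vartheta(y')-\vartheta(y)$. We claim that
\begin{equation}\label{eq:shadow}
u\in\Omega_y,\quad\angle(u,u')\le t\qquad\Longrightarrow\qquad u'\in\Omega_{y'},\quad\|r'u'-ru\|\le y'-y.
\end{equation}
By separation, there is a unit vector $e$ with $e^\top(ru)>s:=\sup_{z\in K}e^\top z\ge R$. The quantity
\[
\arccos\frac s{r'}-\arccos\frac sr=\int_r^{r'}\frac{s\,dx}{x\sqrt{x^2-s^2}}
\]
increases with $s$, so it is at least $t$. Hence $\angle(e,u')<\arccos(s/r)+t\le\arccos(s/r')$. This means $e^\top(r'u')>s$, so $u'\in\Omega_{y'}$. For the distance bound, the planar points $(R,y)$ and $(R,y')$ have norms $r$ and $r'$, subtend the angle $t$, and are $y'-y$ apart. A smaller angle gives a smaller distance. This proves \eqref{eq:shadow}.

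In particular, the sets $\Omega_y$ increase with $y$. By \eqref{eq:expand},
\begin{equation}\label{eq:mono}
y\mapsto\min\{1,\omega(y)/\chi(y)\}\quad\text{is nondecreasing.}
\end{equation}

\emph{Step 2: moving a norm outward.}
For bounded measurable $\varphi$ on $S^{d-1}$, define
\[
\|\varphi\|_{(y)}^2:=\sup_{\sigma(E)=\chi(y)}\frac1{\chi(y)}\int_E\varphi^2\,d\sigma=\int_0^\infty\min\left\{1,\frac{\sigma(\varphi^2>s)}{\chi(y)}\right\}ds.
\]
The two expressions agree because the supremum is attained on a set where $\varphi^2$ is largest. The first shows that $\|\cdot\|_{(y)}$ is a monotone norm with $\|1\|_{(y)}=1$. Writing $\|\cdot\|_2$ for the $L^2(\sigma)$ norm, the second gives
\begin{equation}\label{eq:norms}
\chi(y)\|\varphi\|_{(y)}^2\le\|\varphi\|_2^2\le\max\{\chi(y),\sigma(\varphi\ne0)\}\,\|\varphi\|_{(y)}^2.
\end{equation}
Set
\[
f_y(u):=|f(r(y)u)|\,\mathbf 1_{\Omega_y}(u),\qquad G_y(u):=\|\nabla f(r(y)u)\|\,\mathbf 1_{\Omega_y}(u).
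\]
For $y<y'$ and $t$ as in Step 1, let $\widetilde f(u'):=\sup\{f_y(u):\angle(u,u')\le t\}$. For $s>0$, the set $\{f_y>s\}$ is open and $\{\widetilde f>s\}=\{f_y>s\}^t$. Applying \eqref{eq:expand} at each level gives $\|f_y\|_{(y)}\le\|\widetilde f\|_{(y')}$.

By \eqref{eq:shadow}, $\widetilde f\le f_{y'}+(y'-y)(G_{y'}+\epsilon)$, where $\epsilon$ is the modulus of continuity of $\nabla f$ on $B_\rho$ at distance $y'-y$. The triangle inequality and \eqref{eq:norms} then give
\[
\|f_y\|_{(y)}\le\|f_{y'}\|_{(y')}+(y'-y)\left(\frac{\|G_{y'}\|_2}{\sqrt{\chi(y')}}+\epsilon\right).
\]
The function $y\mapsto\|G_y\|_2/\sqrt{\chi(y)}$ is bounded, and it is continuous wherever the monotone function $\omega$ is. It is therefore Riemann integrable. Summing over partitions of $[y,z]$ with mesh tending to zero, we obtain for $y\le z$
\begin{equation}\label{eq:transport}
\|f_y\|_{(y)}\le\frac{\|f_z\|_2}{\sqrt{\chi(z)}}+\int_y^z\frac{\|G_s\|_2}{\sqrt{\chi(s)}}\,ds.
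\end{equation}

\emph{Step 3: comparing the Gaussian weights.}
Let $\mu(y):=g(r(y))\chi(y)$. We claim that
\begin{equation}\label{eq:weights}
g(r(y))\max\{\chi(y),\omega(y)\}\lesssim\Lambda\,\mu(y')\qquad\text{whenever }1\le y\le y'\le y_2.
\end{equation}
Since $\sin\vartheta(y)=y/r(y)$, we have the identity $g(r(y))\sin^{d-1}\vartheta(y)=e^{-\ell}g(y)$. With $\sqrt d\le\rho$ and $\cos\vartheta(y)\ge1/\rho$, \eqref{eq:cap} gives
\begin{equation}\label{eq:mu}
c\rho^{-1}e^{-\ell}g(y)\le\mu(y)\le C\rho\,e^{-\ell}g(y).
\end{equation}
On $[r(y),r(y)+1/\rho]$, the density $g$ is at least $e^{-2}g(r(y))$, by Lemma~\ref{lem:radial}(a). The sections of $\Omega$ at these radii contain $\Omega_y$, because $0\in K$. Hence
\begin{equation}\label{eq:omega}
g(r(y))\,\omega(y)\le e^2\rho\,\gamma(\Omega)\le e^2c_0\rho^{-1}e^{-\ell}.
\end{equation}
Since $g(y_0)\ge1/2$, \eqref{eq:mu} and \eqref{eq:omega} show that $\omega(y_0)<\chi(y_0)$ if $c_0$ is small enough. By \eqref{eq:mono}, $\omega<\chi$ on all of $[1,y_0]$.

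Suppose $y'\le y_0$. Then the left side of \eqref{eq:weights} is $\mu(y)$. As $g$ increases up to $y_0$, \eqref{eq:mu} gives $\mu(y)\lesssim\mu(y')$, and $\Lambda\ge1$.

Suppose instead $y'>y_0$. The left side of \eqref{eq:weights} is $\lesssim e^{-\ell}$, by \eqref{eq:mu} and \eqref{eq:omega}. By Lemma~\ref{lem:radial}(a) and (c),
\[
g(y')\ge g(y_2)\ge e^{-1}g(y_1)\ge\frac{c}{\rho}\,e^{-J(y_1)}=\frac c{\rho\Lambda}.
\]
So $e^{-\ell}\lesssim\Lambda\mu(y')$, and \eqref{eq:weights} holds in both cases.

\emph{Step 4: integration over the radius.}
Let $1\le y\le y_1\le z\le y_2$. By \eqref{eq:norms}, \eqref{eq:transport} and the Cauchy--Schwarz inequality,
\[
\|f_y\|_2^2\le2\max\{\chi(y),\omega(y)\}\left[\frac{\|f_z\|_2^2}{\chi(z)}+\rho\int_y^z\frac{\|G_s\|_2^2}{\chi(s)}\,ds\right].
\]
Multiply by $g(r(y))$, and apply \eqref{eq:weights} with $y'=z$ and with $y'=s$:
\[
g(r(y))\|f_y\|_2^2\lesssim\Lambda\left[g(r(z))\|f_z\|_2^2+\int_1^{y_2}g(r(s))\|G_s\|_2^2\,ds\right].
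\]
Average over $z\in[y_1,y_2]$ and integrate over $y\in[1,y_1]$. We have $1/\rho\le dr/dy\le1$ on $[1,y_2]$, and $\Omega$ does not meet $B_{r(1)}$. So, up to powers of $\rho$, the resulting inequality gives the proposition in polar coordinates.
\end{proof}

\subsection{The spectral gap}

We first replace the gradient in Proposition~\ref{prop:escape} by increments of the kernel $Q$. For a function $\varphi\ge0$, write
\[
\mathcal D_\varphi(f):=\iint\min\{\varphi(x),\varphi(y)\}\,(f(x)-f(y))^2\,\gamma(dx)\,Q(x,dy).
\]
Note also that $d\gamma/d\nu=(1+r)^2g(r)$ at radius $r$.

\begin{lemma}\label{lem:discrete}
Under the hypotheses of Proposition~\ref{prop:escape}, every bounded measurable $f$ satisfies
\[
\int_{\Omega\cap B_\rho}f^2\,d\gamma\lesssim\Lambda(d,\kappa)\left[e^{-\ell}\int f^2\,d\nu+\mathcal D_{\mathbf 1_\Omega}(f)\right].
\]
\end{lemma}

\begin{proof}
We may assume $\Omega\ne\emptyset$. For $x\in\R^d$, let $Y:=\sqrt{1-\rho^{-2}}\,x+\xi/\rho$ and define
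\[
\bar f(x):=\E[f(Y)\mid Y\in\Omega],\qquad D(x):=\E\bigl[(f(Y)-f(x))^2\mathbf 1_\Omega(Y)\bigr].
\]
Then $\int_\Omega D\,d\gamma=\mathcal D_{\mathbf 1_\Omega}(f)$. Differentiating the Gaussian kernel shows that $\bar f$ is smooth, with
\[
\nabla\bar f(x)=\rho\sqrt{1-\rho^{-2}}\;\operatorname{Cov}\bigl(f(Y),\xi\mid Y\in\Omega\bigr).
\]
Let $x\in\Omega\cap B_\rho$. Then $\Omega\supseteq\{z:e^\top z\ge e^\top x\}$ for some unit vector $e$. Since $(1-\sqrt{1-\rho^{-2}})\|x\|\le1/\rho$, we get $\PP(Y\in\Omega)\ge\PP(\xi_1\ge1)>1/7$. So conditioning on $Y\in\Omega$ increases second moments by a factor of at most $7$. By Jensen's inequality and by Cauchy--Schwarz in each direction,
\[
(\bar f(x)-f(x))^2\le7D(x),\qquad\|\nabla\bar f(x)\|^2\le49\rho^2D(x).
\]
Apply Proposition~\ref{prop:escape} to $\bar f$ and use these two bounds. Since $1\le\Lambda(d,e^\ell)\le\Lambda(d,\kappa)$, we obtain
\[
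\int_{\Omega\cap B_\rho}f^2\,d\gamma\lesssim\Lambda(d,\kappa)\left[\int_{B_\rho\setminus B_a}f^2\,d\gamma+\mathcal D_{\mathbf 1_\Omega}(f)\right].
\]
On $B_\rho\setminus B_a$, Lemma~\ref{lem:radial} gives $d\gamma/d\nu\le(1+\rho)^2e^{-J(a)}=(1+\rho)^2e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Write $\Lambda=\Lambda(d,\kappa)$. We show that every bounded measurable $f$ satisfies
\begin{equation}\label{eq:poincare}
\int f^2W\,d\gamma\lesssim\Lambda\left[\int f^2\,d\nu+\mathcal D_W(f)\right].
\end{equation}
At radius $r\ge\rho$, Lemma~\ref{lem:radial}(d) gives $W\,d\gamma/d\nu\le r^2(1+r)^2e^{-(r-\rho)^2/2}\lesssim1$. This handles the integral outside $B_\rho$.

Inside $B_\rho$ we have $W\le\kappa\rho^2$. With $\Omega^{(t)}:=\{W>t\}$,
\[
\int_{B_\rho}f^2W\,d\gamma=\int_0^{\kappa\rho^2}\int_{\Omega^{(t)}\cap B_\rho}f^2\,d\gamma\,dt.
\]
The levels $t\le t_0:=e\rho^2/c_0$ contribute at most $t_0(1+\rho)^2\int f^2d\nu$, because $g\le1$. For $t_0<t\le\kappa\rho^2$, define $\ell$ by $e^\ell=c_0t/\rho^2$. Then $1\le\ell\le L$. The complement of $\Omega^{(t)}$ is closed and convex, and Markov's inequality gives $\gamma(\Omega^{(t)})\le1/t=c_0\rho^{-2}e^{-\ell}$. So Lemma~\ref{lem:discrete} applies. Over this range of $t$ we have $\int e^{-\ell}dt\le\rho^2L/c_0\lesssim1$. Moreover, $\int_0^\infty\mathcal D_{\mathbf 1_{\Omega^{(t)}}}(f)\,dt=\mathcal D_W(f)$. This proves \eqref{eq:poincare}.

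The chain is lazy and reversible for $\pi$. Under $\pi$, the accepted moves of its two Metropolis updates have joint measures
\[
\frac{\min\{1/\phi(x),1/\phi(y)\}}{1+Z}\,\nu(dx)\nu(dy)
\quad\text{and}\quad
\frac{\min\{(\varpi+W)(x),(\varpi+W)(y)\}}{1+Z}\,\gamma(dx)Q(x,dy).
\]
Since $\phi\le1$ and $Z\le1$, its Dirichlet form satisfies $\mathcal E(f)\ge\frac1{16}[\Var_\nu(f)+\mathcal D_W(f)]$. Subtract a constant so that $\int f\,d\nu=0$. Then \eqref{eq:poincare} gives
\[
\Var_\pi(f)\le\int f^2\,d\nu+\int f^2W\,d\gamma\lesssim\Lambda\,\mathcal E(f).
\]
Bounded functions are dense in $L^2(\pi)$, so the bound on the spectral gap follows.

The initial law satisfies $d\nu/d\pi\le2$, and $0\le\phi\le1$. After $T$ steps, therefore, $|\E\phi_i-\E_\pi\phi|\le\exp[-T/(\rho^C\Lambda)]$. This is at most $\eta/16$ if the constant in $T$ is large enough. By Hoeffding's inequality, the average of the $\phi_i$ is then within $\eta/8$ of $\E_\pi\phi=1/(1+Z)\ge1/2$, with probability at least $1-p$. On this event the average is at least $1/4$, and taking reciprocals gives $|\widehat Z-Z|\le\eta$.
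\end{proof}

\subsection{The outer iteration}\label{app:search}

Let $M:=d\Delta L\ge2$, so that $\rho,Z_0\le M^C$. Adding a constant to $V$ does not affect the algorithm, so we assume $\min V=0$. Define
\[
\mathcal S:=\{q:\gap(q)\le\Delta+1\}.
\]
For $q=\mathcal N(m,\Sigma)\in\mathcal S$, strong convexity and \eqref{eq:opt} give $\|\Sigma^{1/2}\|_{\rm op}\le1+\sqrt{2(\Delta+1)}$. The Gaussian with covariance $\kappa^{-1}I_d$ centered at the minimizer of $V$ shows that $F^\star\le\frac d2(1+L)$. Hence, for $q\in\mathcal S$,
\begin{equation}\label{eq:sublevel}
\Sigma\preceq10\Delta I_d,\qquad V(m)\le\E_q[V]\le Z_0,\qquad 0\le W_q(x)\le5\Delta\kappa\|x\|^2,\qquad\E[W_q(\xi)]\le Z_0.
\end{equation}
These bounds also hold if $W_q$ is defined using any other factor $A$ with $AA^\top=\Sigma$. Since $Z_0\ge\Delta$, the function $W_q/(5Z_0)$ satisfies \eqref{eq:W}. Thus Theorem~\ref{thm:int} applies at every point of $\mathcal S$.

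Write $\Psi_q(u,U):=F(q[u,U])$. The next two lemmas show that, in these coordinates, the geometry of the objective depends on $\kappa$ only through $\log\kappa$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C$ such that the following holds for every $H\ge M^C$. Let $\gap(q)\le\Delta$ and $\|(u,U)\|=1$, and put $\varphi(t):=\Psi_q(tu,tU)$. For $|t|\le1/(2H)$,
\[
q[tu,tU]\in\mathcal S\qquad\text{and}\qquad\varphi(t)\le\varphi(0)+t\varphi'(0)+Ht^2/2.
\]
\end{lemma}

\begin{proof}
Splitting an expectation at $\|\xi\|=\rho$ and using Lemma~\ref{lem:radial}(d) gives the truncation bound
\begin{equation}\label{eq:trunc}
0\le Y\le\beta\kappa(1+\|\xi\|^2)\quad\Longrightarrow\quad\E[\|\xi\|^2Y]\le\rho^2\E Y+C\beta\rho^4.
\end{equation}
Suppose $|t|\le1/2$ and $q_t:=q[tu,tU]\in\mathcal S$. Let $\widetilde V(x):=V(m+tAu+A(I_d+tU)x)$ and $z:=(I_d+tU)^{-1}(u+U\xi)$. Then $\|z\|^2\le4(1+\|\xi\|^2)$, so
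\[
\varphi''(t)=\E[z^\top\nabla^2\widetilde V(\xi)z]+\tr\bigl[((I_d+tU)^{-1}U)^2\bigr]\le4\E\bigl[(1+\|\xi\|^2)\tr\nabla^2\widetilde V(\xi)\bigr]+4.
\]
Let $W$ be the function \eqref{eq:Wq} for $q_t$ with the factor $A(I_d+tU)$. Symmetry, integration by parts, \eqref{eq:sublevel} and \eqref{eq:trunc} give
\[
\E[\tr\nabla^2\widetilde V(\xi)]=\E[\tr\nabla^2W(\xi)]=\E[(\|\xi\|^2-d)W(\xi)]\le M^C.
\]
Also $0\le\tr\nabla^2\widetilde V\le10\Delta d\kappa$, so a second use of \eqref{eq:trunc} gives $\varphi''(t)\le M^C$. We may thus assume that $H\ge3\Delta$, and that $\varphi''(t)\le H$ whenever $|t|\le1/2$ and $q_t\in\mathcal S$.

Next we show $|\varphi'(0)|\le H$. Suppose $\varphi'(0)<-H$. As $t$ increases from $0$ to $1/2$, we have $\varphi'(t)<-H+Ht<0$ as long as the path has stayed in $\mathcal S$. So the path cannot leave $\mathcal S$, and $\varphi(1/2)\le\varphi(0)-3H/8<F^\star$. This is impossible. The case $\varphi'(0)>H$ is symmetric.

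For $|t|\le1/(2H)$, as long as the path has stayed in $\mathcal S$, Taylor's theorem now gives $\varphi(t)\le\varphi(0)+t\varphi'(0)+Ht^2/2\le\varphi(0)+3/4$. By continuity, the path does not leave $\mathcal S$ on this interval.
\end{proof}

\begin{lemma}\label{lem:gradient}
If $q\in\mathcal S$, then $\|\nabla\Psi_q(0)\|\ge M^{-C}\min\{1,\gap(q)\}$.
\end{lemma}

\begin{proof}
Let $u:=A^{-1}(m_\star-m)$ and $S:=(A^{-1}\Sigma_\star A^{-1})^{1/2}$, so that $q_\star=q[u,S-I_d]$. We first bound $z:=-S^{-1}u$, which we may assume is nonzero. The function $V_\star(x):=V(m_\star+ASx)$ is convex and nonnegative. By \eqref{eq:opt} and \eqref{eq:sublevel},
\[
\E[\nabla V_\star(\xi)]=0,\qquad\E[\nabla^2V_\star(\xi)]=I_d,\qquad\nabla^2V_\star\preceq\kappa I_d,\qquad V_\star(z)=V(m)\le Z_0.
\]
Put
\[
Y:=\langle\nabla V_\star(\xi),z\rangle,\qquad X:=V_\star(0)-V_\star(\xi)+\langle\nabla V_\star(\xi),\xi\rangle.
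\]
Convexity gives $X\ge0$ and $Y\le V_\star(z)-V_\star(0)+X\le Z_0+X$. Jensen's inequality and integration by parts give $\E X\le d$. Since $\E Y=0$, it follows that $\E|Y|\le2(Z_0+d)$.

The Gaussian Poincar\'e inequality gives $\E Y^2\le\kappa^2\|z\|^2$. With $e:=z/\|z\|$, integration by parts gives $\E[Y\,e^\top\xi]=\|z\|$. Choose $s\le C\sqrt L$ with $\E[\xi_1^2\mathbf 1_{|\xi_1|>s}]\le1/(4\kappa^2)$. Splitting at $|e^\top\xi|=s$ and using Cauchy--Schwarz,
\[
\|z\|\le s\,\E|Y|+\|z\|/2,\qquad\text{so}\qquad\|z\|\le4s(Z_0+d)\le M^C.
\]

Let $D:=\tr(S-I_d)-\log\det S\ge0$. Since $\log x\le x/2$, we have $\tr S\le2D+2d$. Hence
\[
\|(u,S-I_d)\|\le(1+\|z\|)\tr S+\sqrt d\le M^C(1+D).
\]
The expected-potential part of $\Psi_q$ is convex, and $D$ is the Bregman divergence of its log-determinant part. Therefore
\[
F^\star\ge F(q)+\langle\nabla\Psi_q(0),(u,S-I_d)\rangle+D.
\]
We conclude that $\|\nabla\Psi_q(0)\|\ge M^{-C}(\gap(q)+D)/(1+D)\ge M^{-C}\min\{1,\gap(q)\}$.
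\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $H:=M^C$ with $C$ large enough for both lemmas, and set
\[
h:=\frac{\varepsilon}{2H^2\sqrt k},\qquad\eta:=\frac{Hh^2}{10},\qquad T_{\rm out}:=\lceil\Delta/\eta\rceil+1.
\]
Run each call of Algorithm~\ref{alg:int} with accuracy $\eta/(5Z_0)$ and a failure probability $p$ chosen below. A call at a point of $\mathcal S$ then estimates $F$ within $\eta$, with conditional probability at least $1-p$.

Suppose that all estimates so far have been within $\eta$. Then each move has lowered $F$ by at least $\eta$, so the current point has gap at most $\Delta$. By Lemma~\ref{lem:smooth}, its neighbors lie in $\mathcal S$. A union bound over the first failing call shows that all estimates are within $\eta$ with probability at least $1-(2k+1)T_{\rm out}\,p$.

On this event there are at most $\Delta/\eta$ moves, so the algorithm stops at a point $q$ where the test fails. Suppose $\gap(q)\ge\varepsilon/2$. By Lemma~\ref{lem:gradient}, the derivative of $\Psi_q$ at $0$ in one of the directions $\pm b_j$ is at most $-\varepsilon/(2H\sqrt k)=-Hh$. By Lemma~\ref{lem:smooth}, that neighbor lowers $F$ by at least $Hh^2/2=5\eta$, so the test would succeed. Hence $\gap(q)<\varepsilon/2$.

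It remains to bound the gap when some estimate fails. Since $h\le1/2$, a move at most doubles $\|\Sigma\|_{\rm op}^{1/2}$, shifts the mean by at most $\|\Sigma\|_{\rm op}^{1/2}$, and changes $\frac12\log\det\Sigma$ by at most $d$. Let $m_0$ be the mean of $q_0$. Since $V\ge0$ is $\kappa$-smooth, $\|\nabla V(m_0)\|^2\le2\kappa V(m_0)$, and so $V(x)\le2V(m_0)+\kappa\|x-m_0\|^2$. Together with \eqref{eq:sublevel} for $q_0$, this shows that every possible output satisfies
\[
\gap(q)\le\Gamma:=\Delta+dT_{\rm out}+2Z_0+10\Delta\kappa(d+1)4^{T_{\rm out}}.
\]
Taking $p:=\varepsilon/(2(2k+1)T_{\rm out}\Gamma)$ gives $\E[\gap(q)]\le\varepsilon$.

The quantities $k$, $T_{\rm out}$, $Z_0/\eta$ and $\log(2/p)$ are all at most $(M/\varepsilon)^C$. There are at most $(2k+1)T_{\rm out}$ calls of Algorithm~\ref{alg:int}, and one evaluation of $W_q$ takes three evaluations of $V$. By Theorem~\ref{thm:int}, the total is at most $(M/\varepsilon)^C\Lambda(d,\kappa)$.
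\end{proof}

\end{document}
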